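# Incremental Linear Programming and Fast Temporal Reasoning with Horn Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Horn Disjunctive Linear Relations (Horn DLRs) unify qualitative and metric temporal constraints, but the known satisfiability algorithms solve a long sequence of linear programs. We show that the whole sequence costs little more than one of its members. Let $N$ be the number of variables and linear relations, let $\Delta$ bound the subdeterminants of the integer inequalities, and let $L=\log(N\Delta)$. A Monte Carlo algorithm decides satisfiability in $\tilde O(N^{2.407}L)$ arithmetic operations; the standard bound for one linear program is $\tilde O(N^{2.38}L)$. Within the same bound, we maintain feasibility and all implicit equalities of a linear system whose rows are switched on one at a time. When the inequalities are difference constraints and all numbers are polynomially bounded integers, we decide satisfiability deterministically in almost-linear time. This case covers every mixture of ORD-Horn and simple temporal constraints with such numbers.

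## Introduction

Temporal knowledge is partly qualitative and partly metric. The ORD-Horn algebra (Nebel & Bürckert 1995) handles the first kind efficiently, and simple temporal constraints (Dechter, Meiri, & Pearl 1991) handle the second. Jonsson and Bäckström (1996; 1998) and, independently, Koubarakis (1996) found a common tractable generalization, the Horn DLRs. Among the semilinear extensions of linear programming, no larger class is tractable unless P=NP (Bodirsky, Jonsson, & von Oertzen 2012).

This generality has seemed expensive. Jonsson and Bäckström expected that their algorithm could be made much faster, and they left open whether it could ever rival specialized systems such as TimeGraph II (Gerevini, Schubert, & Schaeffer 1993).

To see the difficulty, consider a railway where train $k$ must leave by time $k$. If it leaves at the last possible moment, then train $k+1$ has to be held for connecting passengers. With departure times $t_k$, the rules are

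$$t_k\le k\qquad\text{and}\qquad (t_k\ne k)\vee(t_{k+1}\ge k+1).$$

Suppose we learn that $t_1\ge1$. This forces an equality, which brings a new inequality into play, which forces another equality, and so on down the line. Here each step is evident. In general an equality can be forced by any combination of the current inequalities, and we do not know the next inequality until that equality has been found.

One linear program on $N$ variables and relations can be solved in $\tilde O(N^{2.38}L)$ arithmetic operations (Cohen, Lee, & Song 2021; van den Brand 2020). Starting afresh after each step multiplies this by at least $N$ in the worst case. A cutting-plane method (Jiang *et al.* 2020) can be continued when inequalities arrive, but it uses about $NL$ iterations of quadratic cost. We know of no earlier bound with a subcubic dependence on $N$.

We reduce the entire computation to $\tilde O(NL)$ reads and changes of single entries in a dynamic matrix inverse. This gives $\tilde O(N^{2.407}L)$ arithmetic operations, with a small probability of error. The result is at heart a theorem on incremental linear programming. For difference constraints with polynomially bounded integers, the same framework gives a deterministic almost-linear algorithm. For that class, Horn disjunctions therefore cost only a subpolynomial factor more than reading the input.

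Several ideas are borrowed. Running one potential-reduction method through a sequence of insertions comes from incremental network flow (van den Brand, Liu, & Sidford 2023; Chen *et al.* 2024). Lazy weights and checks over windows of doubling length are standard in fast linear programming (Cohen, Lee, & Song 2021). So are sketches for locating large changes (van den Brand *et al.* 2020) and the encoding of formulae in a matrix inverse (van den Brand 2021).

Our main addition is a way to make these ideas work for general systems, far from any central path. We minimize a quadratic upper bound on the barrier, and at the end of each window we take a small step backwards. The backward step makes the potential pay for the *squared* distance travelled, which keeps the number of changes nearly linear.

We first recall Horn DLRs and isolate the incremental problem behind them. We then collect the facts needed from linear programming and present the general algorithm. Finally, we treat difference constraints and compare the results with the specialized formalisms.

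## Disjunctive Linear Relations

Variables range over the reals, and all coefficients are integers.

**Definition 1** A *Horn DLR* is a disjunction of any number of disequations $\alpha\ne\beta$ and at most one relation $\alpha\,r\,\beta$ with $r\in\{<,\le,=,\ge,>\}$. Here $\alpha,\beta$ are polynomials of degree at most one. The latter relation, if present, is the *head*. HornDLRSat is the problem of deciding whether a finite set $\Gamma$ of Horn DLRs has a solution.

We may assume that every head has the form $a\cdot x\le b$. Indeed, an equality is the conjunction of two inequalities, and a strict inequality is the conjunction of an inequality and a disequation. Splitting clauses accordingly increases the size by a constant factor.

Let $n\ge 1$ be the number of variables. Let $N$ be $n$ plus the number of occurrences of linear relations. We are given an integer $\Delta\ge1$ that bounds the absolute values of all subdeterminants of the matrix of heads $(a,b)$; Hadamard's inequality always supplies one. We put $L=\log(N\Delta)$. The notation $\tilde O$ hides factors polylogarithmic in $NL$.

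**Definition 2** A non-empty polyhedron $P$ *blocks* the disequation $\alpha\ne\beta$ if $\alpha=\beta$ everywhere on $P$.

**Lemma 3** (Jonsson & Bäckström 1996, Lemma 13) If finitely many hyperplanes cover a non-empty convex set, then one of them contains it.

Figure 1 shows their algorithm, arranged so that heads are added one at a time.

```
1  algorithm HORN(Γ)
2  P ← R^n
3  while P blocks all disequations of some unused C ∈ Γ do
4     if C has no head then reject
5     add the head of C to P and mark C as used
6     if P is empty then reject
7  accept
```
Figure 1: The outer algorithm. Clauses are chosen by a fixed rule.

**Lemma 4** HORN accepts iff $\Gamma$ is satisfiable.

**Proof:** By induction, every solution of $\Gamma$ lies in $P$, so rejection is correct. Suppose HORN accepts. Choose an unblocked disequation from each unused clause. By Lemma 3, some point of $P$ satisfies all of them. That point also satisfies the heads of the used clauses. □

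Blocking depends only on the affine hull of $P$. Our task is therefore to maintain this hull.

## Linear Programming

An inequality of a feasible system is an *implicit equality* if it is tight in every solution. The implicit equalities define the affine hull of the solution set.

**Definition 5** In the *incremental LP problem* we are given rows $a_i\cdot x\le b_i$, all initially inactive. Rows are activated one at a time, in an order that may depend on earlier answers. After each activation we must either report that the active rows are infeasible and stop, or list the active rows that are implicit equalities. The parameters $n,N,\Delta,L$ are as above. It suffices to list the rows that were not listed before.

The following facts are standard consequences of Farkas' lemma and Cramer's rule (Schrijver 1986).

**Fact 6** Consider an integer system $Ax\le b$ in $n$ variables, where the subdeterminants of $A$ are bounded by $\Delta\ge1$. Call $y$ a *small dependency* if it has entries in $\{0,\dots,\Delta\}$, at most $n+1$ of them non-zero, and $\sum_i y_ia_i=0$.

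1. The coordinates of each vertex have a common denominator of at most $\Delta$.
2. If the system is infeasible, then $y\cdot b\le-1$ for some small dependency $y$.
3. If row $i$ is an implicit equality, then $y\cdot b=0$ and $y_i\ge1$ for some small dependency $y$.
4. If the system is feasible and $\Delta$ also bounds the subdeterminants of $(A,b)$, then it has a solution with all $|x_j|\le\Delta$.

We add the *box rows* $\pm x_j\le2\Delta$, which are active from the start. By item 4, this changes neither feasibility nor the implicit equalities. Items 1–3 still hold with the same $\Delta$. Let $m=O(N)$ be the total number of rows, and define

$$\varepsilon=\frac1{100mn\Delta^2},\qquad \Lambda=6n\Delta^2,\qquad \Theta=12m\Delta\Lambda,$$

$$c_i=\frac{b_i+\varepsilon}{\Lambda},\qquad s_i(\xi)=c_i-a_i\cdot\xi .$$

Thus $s_i(\xi)$ is the scaled slack of row $i$ at $x=\Lambda\xi$, after the row has been relaxed by $\varepsilon$. If the box rows have non-negative slacks, then $|x_j|\le2\Delta+1$, and hence $s_i(\xi)\le1$ for all $i$. Fix an integer $B=O(NL)$ with $B\ge m\ln(\Lambda/\varepsilon)$.

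We work with dual variables, because activating a row never invalidates them.

**Definition 7** A vector $z\in\mathbb R^m$ is *balanced* if $z_i=1$ for all inactive rows and $\sum_i(z_i-1)a_i=0$. It is *centred* if it is balanced and positive, and there is a $\xi$ with $\frac12\le z_is_i(\xi)\le5$ for all active rows. The *potential* of a positive vector $z$ is

$$\Phi(z)=\sum_i\big(c_i(z_i-1)-\ln z_i\big).$$

A balanced vector remains balanced after an activation, and its potential is unchanged.

**Lemma 8** If the active rows are feasible, then $\Phi(z)\ge-B$ for every positive balanced $z$.

**Proof:** Let $\Lambda\xi$ be a solution and put $\sigma_i=s_i(\xi)$. For active rows, $\varepsilon/\Lambda\le\sigma_i\le1$. Since $z$ is balanced, we may replace $c_i$ by $\sigma_i$ in $\Phi$. Inactive rows contribute zero. An active row contributes

$$\sigma_i(z_i-1)-\ln z_i\ge1-\sigma_i+\ln\sigma_i\ge-\ln(\Lambda/\varepsilon).\qquad\square$$

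**Lemma 9** Let $z$ be centred, and suppose $z_i/2\le u_i\le2z_i$ for all $i$. Then the active rows are feasible, and an active row $i$ is an implicit equality iff $u_i>\Theta$.

**Proof:** Take $\xi$ as in Definition 7 and write $s_j=s_j(\xi)$, which is positive for active $j$. A small dependency $y$ among the active rows satisfies

$$0\le\Lambda\sum_jy_js_j\le y\cdot b+(n+1)\Delta\varepsilon\le y\cdot b+\frac1{50m\Delta}.$$

This excludes $y\cdot b\le-1$, so the rows are feasible.

If row $i$ is an implicit equality, then item 3 of Fact 6 gives $s_i\le1/(50m\Delta\Lambda)$. Hence $z_i\ge25m\Delta\Lambda$ and $u_i>\Theta$.

Otherwise, row $i$ has slack at least $1/\Delta$ at some vertex $\Lambda\xi'$. Write $s'_j=s_j(\xi')$. Balance gives $\sum_j(z_j-1)(s'_j-s_j)=0$. Summing over active rows, we obtain

$$\frac{z_i}{\Delta\Lambda}\le\sum_jz_js'_j=\sum_jz_js_j+\sum_j(s'_j-s_j)\le6m .$$

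Hence $u_i\le\Theta$. □

It remains to restore a centred vector after each activation. We use two known data structures. For the first, we count the operations $+,-,\times,\div$ and comparisons at unit cost.

**Theorem 10** (van den Brand, Nanongkai, & Saranurak 2019) Let $\gamma=1.407$. A non-singular $N\times N$ matrix can be preprocessed in $O(N^{1+\gamma})$ operations so that the following take $O(N^\gamma)$ operations each: changing one entry, provided the matrix stays non-singular, and reading one entry of the inverse.

Matrix multiplication and inversion also take $O(N^{1+\gamma})$ operations.

The second is the monotonic min-ratio cycle structure, which we state in the form needed here. Circulations may have negative entries, and $\|\delta\|_\ell=\sum_i\ell_i|\delta_i|$.

**Theorem 11** (Chen *et al.* 2024) There are a $\kappa=m^{-o(1)}\le1$ and a deterministic structure that maintains a circulation $y$, initially zero, in a graph with at most $m$ edges. Each edge has a length $\ell_i>0$ and a gradient $g_i$. These, and two parameters $\beta,\tau>0$, have polylogarithmic bit length. One may insert an edge with $y_i=0$, update the length and gradient of an edge, or call IMPROVE. A call to IMPROVE does one of the following:

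1. It certifies that $g\cdot\delta\ge-\frac14\|\delta\|_\ell$ for all circulations $\delta$.
2. It adds to $y$ a circulation $\delta$ with $g\cdot\delta=-\beta\le-\kappa\|\delta\|_\ell$. It then reports each edge, with its value $y_i$, on which the sum of $\ell_i|\delta_i|$ since the last update has reached $\tau$.

A sequence of $t$ operations with $r$ reports takes $(m+t+r)m^{o(1)}$ time.

## Satisfiability of Horn DLRs

We first describe a deterministic process and bound the changes it makes. We then show how to carry it out without writing down its iterates.

**Definition 12** A *state* consists of a positive balanced vector $z$ and a positive *reference* vector $u$, with $u_i=1$ for inactive rows. The *deviation* of row $i$ is $t_i=z_i/u_i-1$. To *reset* the row is to set $u_i=z_i$. Put

$$q(z_i,u_i)=-\ln u_i-t_i+t_i^2,\qquad G(z,u)=\sum_i\big(c_i(z_i-1)+q(z_i,u_i)\big).$$

Let $z^*$ minimize the quadratic function $G(\cdot,u)$ over all balanced vectors, and define $\rho\ge0$ by $\rho^2=\sum_i\big((z_i^*-z_i)/u_i\big)^2$.

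The quadratic term is deliberately twice as large as in the Taylor expansion of the logarithm. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, we have

$$q(z_i,u_i)\ge-\ln z_i\quad\text{for }|t_i|\le\tfrac12,\text{ with equality if }u_i=z_i.\tag{1}$$

So, while deviations are small, $G\ge\Phi$ and resets never increase $G$. Moreover, $G(z,u)-G(z^*,u)=\rho^2$.

Let $h$ be the least positive integer with $2^h>m+128B(h+1)^2$. Put

$$\theta=\frac1{8(h+1)},\qquad\eta=\frac1{2h}.$$

Note that $h=O(\log(NL))$. We start with $z=u=(1,\dots,1)$, where $G=0$, and call RUN($h$) from Figure 2. The process stops when there are no more activations.

```
1  procedure RUN(l)
2  if l = 0 then
3     if ρ > θ then z ← z + (θ²/ρ²)(z* − z); return ∅
4     list the active rows with u_i > Θ;
      activate the next row i; return {i}
5  z° ← z
6  T ← RUN(l−1);  T ← T ∪ RUN(l−1)
7  z ← (1−η)z + ηz°;  reset all rows in T
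8  d_i ← (z_i − z°_i)/u_i for i ∉ T;  d_i ← 0 for i ∈ T
9  H ← {i : |d_i| > θ};  reset all rows in H
10 return T ∪ H
```
Figure 2: The incremental algorithm. Line 7 is the backward step.

A call returns exactly the rows that were activated or reset during it. Every new $z$ is a convex combination of balanced vectors, so it is balanced.

**Lemma 13** After every line, all deviations satisfy $|t_i|\le\frac18$. Every answer given in line 4 is correct.

**Proof:** Suppose all $|t_i|\le a$ when RUN($l$) begins. We claim that $|t_i|\le a+(l+1)\theta$ throughout the call, and $|t_i|\le a+\theta$ at its end. We use induction over $l$.

*Basis step:* Line 3 changes each deviation by at most $(\theta^2/\rho^2)\rho<\theta$. Line 4 changes none.

*Induction step:* The second recursive call begins with $|t_i|\le a+\theta$. Hence the bound $a+(l+1)\theta$ holds during both calls. Line 7 sets the deviations in $T$ to zero and replaces the others by convex combinations of earlier ones. After line 9, each row has either just been reset, or has kept its reference and changed its deviation by at most $\theta$ during the call. This proves the claim. Taking $a=0$ and $l=h$ gives the first statement.

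In line 4 we have $\rho\le\theta$, so $t_i^*=z_i^*/u_i-1$ satisfies $|t_i^*|\le\frac14$. By optimality of $z^*$, there is a Lagrange multiplier $\xi$ with $s_i(\xi)=(1-2t_i^*)/u_i$ for all active rows. Then

$$z_i^*s_i(\xi)=(1+t_i^*)(1-2t_i^*)\in[\tfrac58,\tfrac98].$$

Thus $z^*$ is centred, and Lemma 9 applies. □

The next lemma is the key estimate.

**Lemma 14** Consider the process while the active rows are feasible. Let $k$ count the steps taken in line 3, and let $E$ be the sum of $\|d\|_2^2$ over all executions of line 8. Then

$$\theta^2k+\eta E\le2B.$$

**Proof:** Let $D$ denote the decrease of $G$ during a call. A step in line 3, with $\alpha=\theta^2/\rho^2<1$, gives $D=(2\alpha-\alpha^2)\rho^2\ge\theta^2$. An activation gives $D=0$.

Now let $l\ge1$. Let $(z^\circ,u^\circ)$ be the state at the start of the call, $(z',u')$ the state before line 7, and $(z,u)$ the state after it. For $i\notin T$, the reference has not changed. As $q$ is quadratic in its first argument,

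$$q(z_i,u_i)=(1-\eta)q(z'_i,u'_i)+\eta\, q(z^\circ_i,u^\circ_i)-\eta(1-\eta)\Big(\frac{z'_i-z_i^\circ}{u_i}\Big)^2 .$$

The last square is at least $d_i^2$. For $i\in T$, convexity of $-\ln$ and (1) give

$$q(z_i,u_i)=-\ln z_i\le(1-\eta)q(z'_i,u'_i)+\eta\, q(z^\circ_i,u^\circ_i).$$

The remaining terms of $G$ are affine, and line 9 does not increase $G$. If the two recursive calls decrease $G$ by $D_1$ and $D_2$, it follows that

$$D\ge(1-\eta)(D_1+D_2)+\eta(1-\eta)\|d\|_2^2 .$$

By induction, a completed call at level $l$ satisfies

$$D\ge(1-\eta)^l(\theta^2k'+\eta E')\ge\tfrac12(\theta^2k'+\eta E'),$$

where $k'$ and $E'$ are the contributions of the call and its descendants to $k$ and $E$.

Whenever a call has just ended, the computation so far is a sequence of completed calls. Their decreases add up to $-G$, which is at most $B$ by (1) and Lemma 8. □

Two consequences hold while the active rows are feasible.

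First, the number of calls at level 0 is at most $m+2B/\theta^2<2^h$. So RUN($h$) does not return, and the total number of calls is $\tilde O(NL)$.

Second, the sets $H$ have total size at most $E/\theta^2$. Every element of a returned set stems from an activation or a set $H$ inside that call. The returned sets therefore have total size at most $(h+1)(m+E/\theta^2)=\tilde O(NL)$.

We cannot afford to compute all of $d$ in line 8. A standard sketch finds $H$ at a cost proportional to $\|d\|_2^2$.

**Lemma 15** Let $S$ be an $m\times m$ matrix of independent random signs, let $d$ be fixed, and let $0<\zeta<\frac12$. With probability at least $1-\zeta$, we can find $\{i:|d_i|>\theta\}$ by reading $O\big((1+\|d\|_2^2/\theta^2)\log(m/\zeta)\big)$ entries of $Sd$ and $d$. We use $O(m)$ further operations per entry read.

**Proof:** The first $O(\log(1/\zeta))$ entries of $Sd$ determine $\|d\|_2^2$ within a factor of two, with probability at least $1-\zeta/2$ (Achlioptas 2003). Use this estimate to choose $K$ as a sufficiently large multiple of $(1+\|d\|_2^2/\theta^2)\log(m/\zeta)$. If either step calls for more than $m$ entries, read all of $d$ instead.

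Otherwise compute $\hat d_i=\frac1K\sum_{k\le K}S_{ki}(Sd)_k$ for every $i$. The error is

$$\hat d_i-d_i=\frac1K\sum_{k\le K}\sum_{j\ne i}S_{ki}S_{kj}d_j,$$

and the products $S_{ki}S_{kj}$ here are independent signs. By Hoeffding's inequality, the error exceeds $\theta/3$ in absolute value with probability at most $2\exp(-\theta^2K/(18\|d\|_2^2))$. Take a union bound over $i$ and the possible values of $K$.

Finally, read $d_i$ whenever $|\hat d_i|>2\theta/3$. This includes all $i$ with $|d_i|>\theta$, and at most $9\|d\|_2^2/\theta^2$ indices in total. □

**Lemma 16** With probability at least $1-1/(2N)$, the feasible part of the process can be carried out in $\tilde O(N^{1+\gamma}L)$ operations.

**Proof:** *Representation.* We store $u$, a vector $v$ and a scalar $\lambda>0$. The vector $z$ is given implicitly by the following square linear system in the unknowns $\xi,s,z,r,w,p$:

$$\begin{aligned}
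&s_i=c_i-a_i\cdot\xi,\qquad \sum_i(z_i-1)a_i=0,\\
&s_i+2z_i/u_i^2-3/u_i=\lambda v_i&&(i\text{ active}),\\
&z_i=1&&(i\text{ inactive}),\\
&u_ir_i=z_i,\qquad w=v\cdot z,\qquad p=Sr .
\end{aligned}\tag{2}$$

Here $S$ is a random sign matrix chosen once, and $v_i=0$ for inactive rows. The second line says that $\partial G/\partial z_i=a_i\cdot\xi+\lambda v_i$. Initially $\lambda=1$ and $v_i=c_i-1$ for the box rows, so that $\xi=0$ and $z=(1,\dots,1)$.

Treat the constant $1$ and the scalar $\lambda$ as two more unknowns, each fixed by an equation of its own. We obtain a matrix of order $O(N)$ that does not depend on $\lambda$. For any value of $\lambda$, each unknown is a combination of two entries of the inverse. Activating row $i$, or changing $u_i$ and $v_i$, changes $O(1)$ entries of the matrix.

The matrix stays non-singular, even between these changes. In the homogeneous system, we have $s_i=-a_i\cdot\xi$ and $\sum_iz_ia_i=0$. The second or third line of (2) becomes $\mu_iz_i+\nu_is_i=0$, where $\mu_i>0$, $\nu_i\ge0$, and $\nu_i=1$ for box rows. Hence

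$$0=\sum_iz_is_i=-\sum_i\frac{\nu_i}{\mu_i}s_i^2 .$$

The box rows force $\xi=0$, and then all unknowns vanish. So Theorem 10 applies.

*Line 3.* The solution of (2) is affine in $\lambda$, and $\lambda=0$ gives $z^*$. Since $\nabla G(z)\cdot(z-z^*)=2\rho^2$ and both vectors are balanced,

$$2\rho^2=\lambda\,v\cdot(z-z^*).$$

We can thus compute $\rho^2$ by reading $w$ at $\lambda$ and at $0$. The step itself multiplies $\lambda$ by $1-\theta^2/\rho^2$.

*Activations and resets.* Read $z_i$ and $s_i$, and set

$$u_i=z_i,\qquad v_i=(s_i-1/z_i)/\lambda.\tag{3}$$

The same $\xi,s,z$ solve the new system. Producing the list in line 4 takes $O(m)$ operations.

*Line 7.* For each level $l\ge1$, keep a separate copy of the data structure, holding the state at the start of the current call at that level. Replace $\lambda$ by $(1-\eta)\lambda+\eta\lambda^\circ$, where $\lambda^\circ$ is the value in that copy. We want the same convex combination of the two solutions $(\xi,s,z)$. It satisfies the first line of (2). It also satisfies the equation of each row outside $T$, since that equation is the same in both systems and affine in $(s_i,z_i,\lambda)$. For $i\in T$, first compute the desired $z_i$ and $s_i$ from the two copies, and then apply (3). By uniqueness, the new system has the desired solution.

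*Lines 8 and 9.* Entries of $d$ can be read from the two copies. So can entries of $Sd$, because

$$(Sd)_k=p_k-p_k^\circ-\sum_{i\in T}S_{ki}(r_i-r_i^\circ).$$

Use Lemma 15 to find $H$. Afterwards, bring the copies at levels $1,\dots,l$ up to date. They differ from the current state only in $\lambda$ and in the rows of $T\cup H$.

*Cost.* By Lemma 14 and its consequences, there are $\tilde O(NL)$ reads and changes in total. Each costs $O(N^\gamma)$, including the $O(m)$ accompanying operations. Preprocessing the copies costs $\tilde O(N^{1+\gamma})$.

The exact process of Figure 2 does not depend on $S$, so neither do its vectors $d$. A union bound with $\zeta=(NL)^{-O(1)}$ shows that all uses of Lemma 15 succeed with the stated probability. □

**Theorem 17** The incremental LP problem can be solved in $\tilde O(N^{2.407}L)$ arithmetic operations in total. All answers are correct with probability at least $1-1/N$.

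**Proof:** Run the process with a clock set to the bound of Lemma 16. Report infeasibility if the clock expires or RUN($h$) returns. Choose $\zeta$ small enough to cover every use of Lemma 15 before the clock expires, and suppose that they all succeed.

While the rows are feasible, neither stopping condition occurs, and the answers are correct by Lemma 13. Once the rows are infeasible, Lemma 13 shows that line 4 is never reached again. One of the stopping conditions must then occur. □

To run HORN we must also recognize blocked disequations. An affine form vanishes on a non-empty affine subspace iff it lies in the span of the forms defining that subspace. The next lemma adapts the recursive elimination of Bunch and Hopcroft (1974).

**Lemma 18** Let $F$ be a list of $O(N)$ affine forms in $n$ variables. Suppose $O(N)$ forms with a common zero are selected from $F$, one at a time, in an order that may depend on earlier answers. We can maintain the members of $F$ that lie in the span of the selected forms in $\tilde O(N^{1+\gamma})$ operations, with error probability at most $1/N$.

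**Proof:** Regard $F$ as a matrix with $n+1$ columns. Let $k=O(N)$ be a power of two exceeding $n$. Compute $W=FX$, where $X$ is an $(n+1)\times k$ matrix of random integers from a range of size $N^{O(1)}$.

Perform Gaussian elimination on the columns of $W$, from left to right. We declare a form to lie in the span iff its entry in the current column is zero. A selected form with a non-zero entry becomes the pivot row, and we move to the next column.

After $j\le n$ pivots, forming a set $R$, the entry of a form $f$ in the current column is, up to sign,

$$\det W[R\cup\{f\},\,1..j{+}1]\;/\;\det W[R,\,1..j].$$

The numerator is zero if $f$ lies in the span of $R$. Otherwise it is a non-zero polynomial in $X$ of degree $j+1$. The sequence of correct answers is independent of $X$. By the Schwartz–Zippel lemma (Schwartz 1980) and a union bound, all tests are correct with the stated probability.

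We perform the elimination lazily. To process a block $(W_1,W_2)$ of $b$ columns, already reduced by all earlier pivots, first process a copy of its left half $W_1$. This yields $b/2$ pivot rows $R'$. Then process

$$W_2-W_1\,W_1[R']^{-1}\,W_2[R'].$$

Forming this matrix costs $O(Nb^\gamma)$. There are at most $k/b$ blocks of size $b$, so the total is $O(Nk^\gamma)$. □

**Theorem 19** HornDLRSat can be decided in $\tilde O(N^{2.407}L)$ arithmetic operations, with error probability $O(1/N)$.

**Proof:** Run HORN, using the heads as the rows of an incremental LP problem. Pass each new implicit equality to the algorithm of Lemma 18, where $F$ consists of the forms of all heads and disequations. For each clause, count its unblocked disequations, and queue the clause when the count reaches zero. Lemma 4 and Theorem 17 complete the proof. □

## Comparison

The specialized temporal formalisms restrict their inequalities to differences of time points. We now treat all such systems at once.

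**Definition 25** below lists the formalisms we have in mind; the common class is as follows.

**Definition 20** A set $\Gamma$ of Horn DLRs is of *difference type* if every head compares an expression $x_j-x_k$ or $x_j$ with a constant. The disequations are unrestricted. We write $|\Gamma|$ for the total number of terms in $\Gamma$.

Disequations between durations, such as $x_2-x_1\ne x_4-x_3$, are thus allowed.

Introduce a variable $x_0=0$. Each row, including the box rows, is then an edge of a graph on $x_0,\dots,x_n$. A vector $z$ is balanced iff $y=z-(1,\dots,1)$ is a circulation on the active edges. The coefficient matrix is totally unimodular. Hence, if all constants are bounded by $U\ge1$, we may take $\Delta=(n+1)U$.

The next proof follows the incremental flow method of Chen *et al.* (2024), applied to our potential.

**Lemma 21** For difference constraints with integer constants of size $N^{O(1)}$, the incremental LP problem can be solved deterministically in total time $N^{1+o(1)}$.

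**Proof:** To keep the numbers polynomially bounded, we strengthen the potential to

$$\Psi(z)=\Phi(z)+\sum_i(1/z_i-1).$$

Its partial derivatives are $c_i-\chi(z_i)$, where $\chi(z)=1/z+1/z^2$. Initially $\Psi=0$, and activations do not change it. While the rows are feasible, $\Psi\ge-B-m$ by Lemma 8.

Use Theorem 11 with

$$\ell_i=\chi(u_i),\qquad g_i=c_i-\chi(u_i),\qquad\tau=\kappa/100,\qquad\beta=\kappa\tau .$$

Here $u_i$ is the value of $z_i$ when edge $i$ was last inserted or reported; we update every reported edge at once. After each activation, call IMPROVE until it returns a certificate.

An improving step has $\|\delta\|_\ell\le\tau$. Since $\ell_i\ge1/u_i$, we have $|z_i-u_i|\le2\tau u_i$ at all points along each step. This implies $|\chi(z_i)-\ell_i|\le\kappa\ell_i/20$. The step therefore changes $\Psi$ by at most

$$g\cdot\delta+\frac\kappa{20}\|\delta\|_\ell\le-\frac\beta2 .$$

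While the rows are feasible, there are thus at most $2(B+m)/\beta=N^{1+o(1)}$ improving steps. The number of reports is no larger, since each report uses up movement $\tau$.

Next we bound the numbers. Replace $c_i$ by $\sigma_i$ as in Lemma 8. Every term of $\Psi$ is then at least $-B/m-1$. As $\Psi\le0$, each active row satisfies

$$\sigma_i(z_i-1)-\ln z_i+1/z_i-1\le B+m .$$

Since $\varepsilon/\Lambda\le\sigma_i\le1$, this confines $z_i$ to an interval $[N^{-O(1)},N^{O(1)}]$. We report infeasibility if a reported value leaves this interval or the step bound is exceeded. Lengths and gradients may therefore be rounded to $O(\log N)$ bits. The inequalities in this proof have enough slack to absorb the rounding.

Finally, suppose IMPROVE returns a certificate. By linear programming duality, there is a $\xi$ with $|g_i-a_i\cdot\xi|\le\ell_i/4$ for all active rows. Hence

$$\tfrac12\chi(z_i)\le s_i(\xi)\le\tfrac32\chi(z_i).$$

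These slacks are positive, so they are at most 1. This gives $z_i\ge\frac12$, and then $\frac12\le z_is_i(\xi)\le5$. Thus $z$ is centred and Lemma 9 applies. To list the new implicit equalities, we need only inspect the edges updated since the previous certificate. □

**Theorem 22** Let $\Gamma$ be of difference type, with integer coefficients and constants of size $|\Gamma|^{O(1)}$. Then its satisfiability can be decided deterministically in time $|\Gamma|^{1+o(1)}$.

**Proof:** Run HORN using Lemma 21. It remains to track blocked disequations. Add a multiple of $x_0$ to each disequation so that its coefficients sum to zero.

The implicit equalities partition $x_0,\dots,x_n$ into classes with fixed mutual distances. Store each variable as the representative of its class plus an offset. For each disequation, store the form obtained by substituting these expressions, keeping its non-zero coefficients in a search tree. The disequation is blocked iff this form is identically zero.

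When two classes merge, substitute for the variables of the smaller one. Each variable is treated $O(\log n)$ times, at a cost of $O(\log|\Gamma|)$ for each of its occurrences. The total cost is $O(|\Gamma|\log^2|\Gamma|)$. □

**Corollary 23** Any mixture of the following constraints, with polynomially bounded integer constants, can be tested for satisfiability in deterministic almost-linear time:

1. ORD-Horn constraints (Nebel & Bürckert 1995);
2. simple temporal constraints (Dechter, Meiri, & Pearl 1991);
3. the formulae of Koubarakis (1992);
4. CPA/single interval formulae (Meiri 1991);
5. TimeGraph II formulae (Gerevini, Schubert, & Schaeffer 1993).

**Proof:** The translations of Jonsson and Bäckström (1996, Definitions 20–24 and Theorem 25) have linear size and are of difference type. □

Some parts of this corollary were already within reach. Simple temporal constraints alone amount to negative-cycle detection, for which near-linear randomized algorithms exist (Bernstein, Nanongkai, & Wulff-Nilsen 2022). The purely qualitative case follows from the incremental strongly connected components of Chen *et al.* (2024). What Theorem 22 adds is the interaction: metric constraints may force equalities, and these may in turn trigger further metric constraints.

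## Discussion

Theorem 22 answers the efficiency question of Jonsson and Bäckström in the asymptotic sense, for polynomially bounded integers. On the languages of Corollary 23, no specialized method can be faster by a polynomial factor, since it must read its input. We make no claim about practical speed. Both data structures that we use have large hidden overheads.

The algorithms also support deduction. Suppose HORN accepts. Apply the proof of Lemma 4 to the intersection of $P$ with a small ball centred in $P$, which has the same affine hull. This shows that the solutions of $\Gamma$ are dense in $P$. Hence $\Gamma$ and the used heads entail exactly the same linear equalities and non-strict inequalities.

In Theorem 17, the rows need not be known in advance if each has $O(1)$ non-zero coefficients and the bounds $N$ and $\Delta$ are given. The coefficients of an inactive row can be written into (2) just before it is activated. This affects neither non-singularity nor any unknown other than its own slack.

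The general bound has three limitations. It is randomized. It counts exact arithmetic operations, and we have not analysed the precision required. Finally, its exponent is slightly larger than the exponent for one linear program. Our proof works with any $\gamma>1$ for which Theorem 10 holds and matrices can be multiplied in $O(N^{1+\gamma})$ operations, so improvements there carry over. Whether the remaining gap can be closed is open.

## Conclusion

We have shown that the chain of linear programs behind Horn DLR satisfiability can be followed with a single potential function. For general Horn DLRs, this gives a Monte Carlo algorithm using $\tilde O(N^{2.407}L)$ arithmetic operations, and the same bound holds for incremental linear programming. For Horn DLRs of difference type with polynomially bounded integers, it gives a deterministic almost-linear algorithm.

## References

Achlioptas, D. 2003. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences* 66(4):671–687.

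Bernstein, A.; Nanongkai, D.; and Wulff-Nilsen, C. 2022. Negative-weight single-source shortest paths in near-linear time. In *Proc. FOCS 2022*.

Bodirsky, M.; Jonsson, P.; and von Oertzen, T. 2012. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science* 8(4).

Bunch, J. R., and Hopcroft, J. E. 1974. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation* 28:231–236.

Chen, L.; Kyng, R.; Liu, Y. P.; Meierhans, S.; and Probst Gutenberg, M. 2024. Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *Proc. STOC 2024*.

Cohen, M. B.; Lee, Y. T.; and Song, Z. 2021. Solving linear programs in the current matrix multiplication time. *Journal of the ACM* 68(1).

Dechter, R.; Meiri, I.; and Pearl, J. 1991. Temporal constraint networks. *Artificial Intelligence* 49:61–95.

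Gerevini, A.; Schubert, L.; and Schaeffer, S. 1993. Temporal reasoning in Timegraph I–II. *SIGART Bulletin* 4(3):21–25.

Jiang, H.; Lee, Y. T.; Song, Z.; and Wong, S. C. 2020. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *Proc. STOC 2020*.

Jonsson, P., and Bäckström, C. 1996. A linear-programming approach to temporal reasoning. In *Proc. AAAI-96*.

Jonsson, P., and Bäckström, C. 1998. A unifying approach to temporal constraint reasoning. *Artificial Intelligence* 102(1):143–155.

Koubarakis, M. 1992. Dense time and temporal constraints with ≠. In *Proc. KR-92*, 24–35.

Koubarakis, M. 1996. Tractable disjunctions of linear constraints. In *Proc. CP-96*.

Meiri, I. 1991. Combining qualitative and quantitative constraints in temporal reasoning. In *Proc. AAAI-91*, 260–267.

Nebel, B., and Bürckert, H.-J. 1995. Reasoning about temporal relations: A maximal tractable subclass of Allen's interval algebra. *Journal of the ACM* 42(1):43–66.

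Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Schwartz, J. T. 1980. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM* 27(4):701–717.

van den Brand, J. 2020. A deterministic linear program solver in current matrix multiplication time. In *Proc. SODA 2020*.

van den Brand, J. 2021. Unifying matrix data structures: Simplifying and speeding up iterative algorithms. In *Proc. SOSA 2021*.

van den Brand, J.; Lee, Y. T.; Sidford, A.; and Song, Z. 2020. Solving tall dense linear programs in nearly linear time. In *Proc. STOC 2020*.

van den Brand, J.; Liu, Y. P.; and Sidford, A. 2023. Dynamic maxflow via dynamic interior point methods. In *Proc. STOC 2023*.

van den Brand, J.; Nanongkai, D.; and Saranurak, T. 2019. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. In *Proc. FOCS 2019*.

*Correction:* the reference to "Definition 25" at the start of the Comparison section should read "Corollary 23".
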